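# An interior reduction method for semi-infinite programming: global convergence and evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point filter method of Pereira, Costa and Fernandes comes with a convergence theorem for one reduced finite problem: some limit point is a KKT point. We give a randomized reduction method whose guarantee concerns the semi-infinite problem itself and has a rate. The index set is $[0,1]^m$, the derivatives up to order $p$ in $x\in\mathbb R^n$ and up to order $q-1$ in the index have a known Lipschitz constant, the objective is bounded below on the feasible set, and the starting point is strictly feasible. The lower level problem may be nonconcave and degenerate. Every limit point of the outputs is a Fritz John point, and a KKT point if it satisfies the Mangasarian–Fromovitz condition. Accuracy $\varepsilon$ in the Fritz John conditions takes $O(\varepsilon^{-1-1/(p+1)})$ lower level searches. If $q<m(p+1)$ and $n$ is fixed, the expected number of evaluations, these searches included, is $O(\varepsilon^{-1-1/(p+1)-m/q})$. For $n\ge4$ we prove a matching lower bound for all randomized methods. If $q=m(p+1)$, the bounds agree up to logarithmic factors.

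**Keywords:** semi-infinite programming; reduction method; barrier function; constraint sampling; evaluation complexity

**AMS Subject Classifications:** 90C34; 90C30; 90C60

## 1. Introduction

We study a reduction method with strictly feasible iterates for the semi-infinite programming (SIP) problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le0\ \text{ for all } t\in T=[0,1]^m. \tag{P}$$

No convexity in $x$ or concavity in $t$ is assumed. For applications, and for the discretization, exchange and reduction approaches, see [12].

A reduction method alternates a global search over $T$, called the multi-local procedure, with the approximate solution of a finite problem. Pereira, Costa and Fernandes [18] treat the finite problem by a primal–dual interior point filter method, following [20,23]. Their main result [18, Theorem 4.26] states that

$$\lim\theta=0,\qquad \liminf\theta_o=0, \tag{1}$$

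where $\theta$ measures feasibility and complementarity and $\theta_o$ is the squared norm of the Lagrangian gradient. It concerns one reduced problem, whose definition requires nondegenerate lower level maximizers. It also assumes linear independence, a positive definiteness condition, bounded primal–dual iterates and a restoration phase that always succeeds. The convergence of the outer method is left open in [18, Section 5].

Stationarity of all limit points is known for other methods: for filter methods on finite problems [11], and for feasible direction, stochastic outer approximation and exact penalty methods on SIP [19,22,3]. Rates for nonconvex SIP are more recent. Melcher et al. [16] assume a strongly concave or Polyak–Łojasiewicz-type lower level problem. Melcher and Yazdandoost Hamedani [17] assume a concave one and, under a regularity condition, need $O(\varepsilon^{-6}\ln(1/\varepsilon))$ gradients in their most favourable case. Such hypotheses make a global search over $T$ unnecessary.

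For a general lower level problem one can discretize $T$ and apply a finite method. The smoothness in [18] corresponds to Lipschitz Hessians in $x$ and Lipschitz dependence on $t$, so the grid has order $\varepsilon^{-m}$ points. Approximate Fritz John points of finite problems are found in $O(\varepsilon^{-2})$ iterations in [15] and, with a differently scaled residual, in $O(\varepsilon^{-7/4})$ iterations in [13]. Even the optimal dimension-free count for unconstrained problems, $\varepsilon^{-3/2}$ [4,7], would lead to $\varepsilon^{-m-3/2}$ evaluations. We show that in each fixed dimension $n\ge4$ the exact order is

$$\varepsilon^{-m-4/3}.$$

More generally, let $p,q\ge1$ be the orders of smoothness in Assumption 2.1, so that the case above is $(p,q)=(2,1)$, and put

$$\omega=1+\frac1{p+1}+\frac mq .$$

Under that assumption and from a strictly feasible point, we prove the following.

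1. Both measures in (1), in Fritz John form and computed for (P), tend to zero. The KKT form follows when the level set is bounded and the limit points satisfy the Mangasarian–Fromovitz condition (Theorem 5.4).
2. Accuracy $\varepsilon$ takes $O(\varepsilon^{-1-1/(p+1)})$ multi-local calls. For any fixed $\tau>0$, the finite problems need $O(n\varepsilon^{-1-2/(p+1)-\tau})$ further evaluations in expectation, an exponent independent of $m$. For fixed $n$ and $q<m(p+1)$, the expected total is $O(\varepsilon^{-\omega})$ (Theorem 5.3).
3. For $n\ge4$, every randomized method needs either order $\varepsilon^{-1-1/(p+1)}$ multi-local calls or order $\varepsilon^{-\omega}$ evaluations, even if each call reveals all the constraints at the current point (Theorem 6.1).

For example, if $g$ has Lipschitz Hessians jointly in $(x,t)$ and $n\ge4$ is fixed, the complexity is $\Theta(\varepsilon^{-(m+4)/3})$, up to logarithmic factors when $m=1$.

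The method keeps the outer pattern of [18] but is a different algorithm. Its reduced problem is drawn at random with weights given by a barrier function, and a safeguard replaces the filter. Constraint sampling goes back to Clarkson [9]; see also [6], and [24] for sampling by dual weights. The closest idea is due to Carmon, Jambulapati, Jin and Sidford [8], who minimize a maximum of convex functions using one full pass per small ball and softmax sampling inside the ball. We use samples of different sizes, updated at different rates, in the spirit of multilevel Monte Carlo [10]. The steps are feasible direction steps in the sense of Zoutendijk [26]. The lower bound adapts the hidden random walks of [2,1,25], which have continuous counterparts in [21,5,27].

Section 2 fixes the setting, and Sections 3 and 4 describe the multi-local and finite procedures. Section 5 contains the convergence analysis, Section 6 the lower bound and Section 7 the conclusions. The longer proofs are in the Appendix.

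## 2. Optimality conditions and the reduction method

Throughout, $f$, $\nabla f$, $g$ and $\nabla_xg$ are continuous, and norms are Euclidean or operator norms. Given a starting point $x^0$, let

$$G(x)=\max_{t\in T}g(x,t),\qquad X_0=\{x: G(x)\le0,\ f(x)\le f(x^0)\}.$$

**Assumption 2.1** *There are integers $p,q\ge1$ and constants $L\ge1$, $\Delta>0$ such that, for every open unit ball $U$ centred in $X_0$:*

(i) *$f$ and all $g(\cdot,t)$, together with their derivatives up to order $p$, are $L$-Lipschitz on $U$;*

(ii) *for $x\in U$, the function $g(x,\cdot)$ and its derivatives up to order $q-1$ are $L$-Lipschitz on $T$;*

(iii) *$f\ge f(x^0)-\Delta$ on $X_0$.*

The method uses $L$ but not $\Delta$. Finitely many constraints are covered by taking $m=q=1$ and interpolating them piecewise linearly in $t$.

A *multiplier* $\lambda$ consists of $\lambda_0\ge0$ and a finitely supported family $\lambda_t\ge0$, $t\in T$. The counterparts for (P) of the measures in (1) are

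$$\theta(x,\lambda)=\max\{G(x),0\}+\sum_t\lambda_t|g(x,t)|,\qquad
\theta_o(x,\lambda)=\Big\|\lambda_0\nabla f(x)+\sum_t\lambda_t\nabla_xg(x,t)\Big\|^2 .$$

We call $x$ an *$\varepsilon$-Fritz John point* if $\theta\le\varepsilon$ and $\theta_o\le\varepsilon^2$ for some multiplier with $\lambda_0+\sum_t\lambda_t=1$. For $\varepsilon=0$ this is a Fritz John point, and it is a KKT point if $\lambda_0>0$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a feasible $x$ if some $d$ satisfies $\nabla_xg(x,t)^Td<0$ whenever $g(x,t)=0$. At a Fritz John point it excludes $\lambda_0=0$.

An *evaluation* at $(x,t)$ returns $f$, $g(\cdot,t)$ and their derivatives up to order $p$ at $x$. The method has the following outline.

**Algorithm 2.1** (Interior reduction algorithm)

Given $\varepsilon>0$ and $x^0$ with $G(x^0)\le-\varepsilon$, for $k=0,1,\dots$:

1. Build models of all constraints near $x^k$ by the multi-local procedure (Section 3).
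2. Select the reduced problem, by sampling or by the safeguard (Section 4.1).
3. Apply Algorithm 4.1. If it returns a point and a multiplier, stop. Otherwise let $x^{k+1}$ be its last point.

## 3. The multi-local procedure

The procedure approximates $g$ on a ball times $T$. It does not isolate the lower level maximizers, so their number and degeneracy play no role.

**Lemma 3.1** *Under Assumption 2.1 there is a constant $\Lambda\ge L$, depending only on $L,m,p,q$, with the following property. For $x\in X_0$ and $0<r<1$, evaluations at $(q\lceil r^{-(p+1)/q}\rceil)^m$ points $(x,t)$ determine polynomials $P(\cdot,t)$, $t\in T$, such that, for $\|y-x\|\le r$,*

$$|g(y,t)-P(y,t)|\le\Lambda r^{p+1},\qquad \|\nabla_yg(y,t)-\nabla_yP(y,t)\|\le\Lambda r^p .$$

The proof is in the Appendix. A *multi-local call* computes these polynomials for the radius $r$ defined below.

Put $u=\varepsilon/10$ and $s=u/\Lambda$. Split $T$ into $N=\lceil\sqrt m/s\rceil^m$ equal cubes with centres $t_1,\dots,t_N$. A multi-local call does not evaluate $g$ on this grid; it provides models there. Write $g_j=g(\cdot,t_j)$, let $w_j=-g_j$ be the slacks, and set $g_0=f$. Within distance less than one of $X_0$,

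$$G(y)\le u-\min_{1\le j\le N}w_j(y). \tag{2}$$

We use the barrier function

$$\Phi(x)=\sum_{j=1}^N\Big(\frac{4u}{w_j(x)}\Big)^\beta,\qquad \beta=5\ln\frac{16N}s .$$

Since $\ln(5/4)>1/5$,

$$N(4/5)^\beta\le s/16. \tag{3}$$

Fix $\tau\ge0$ and define

$$\kappa=\min\Big\{\frac14,\ \frac{1+(\tau/4)\ln(1/s)}\beta\Big\},\qquad
J_0=\lfloor s^{1/p-1}\rfloor,\qquad \rho_l=2^lJ_0s,\qquad e_l=\Lambda\rho_l^p .$$

Let $H$ be the largest integer with $\rho_H\le(\kappa s)^{1/(p+1)}$, and put $r=\rho_H$ and $J=2^HJ_0=r/s$.

Unless stated otherwise, implied constants depend only on $L,\Delta,m,p,q,\tau$. Let $\ell=\ln(1/\varepsilon)$. As $\varepsilon\to0$, we have $\beta=\Theta(\ell)$, $H=O(\ell)$ and

$$r=\Theta(\varepsilon^{1/(p+1)})\ \text{ if }\tau>0,\qquad
r=\Theta((\varepsilon/\ell)^{1/(p+1)})\ \text{ if }\tau=0. \tag{4}$$

Because $\rho_1\le2s^{1/p}$, there is $\bar\varepsilon\in(0,1/2]$, depending only on $L,m,p,q,\tau$, such that $H\ge1$ and $r\le1/8$ for $\varepsilon\le\bar\varepsilon$. We assume $\varepsilon\le\bar\varepsilon$ from now on. The definitions give

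$$e_0\le u\le e_1,\qquad e_Hr\le\kappa u\le u/4,\qquad \exp(2\kappa\beta)=O(\varepsilon^{-\tau/2}). \tag{5}$$

## 4. The finite optimization procedure

### 4.1. A reduced problem with several update rates

Write $x=x^k$, and let $\hat w_j=-P(x,t_j)$ be the estimated slacks. By Lemma 3.1 and (5), $|\hat w_j-w_j(x)|\le\kappa u$.

Each index $j$ receives a level $l(j)\in\{0,\dots,H\}$, which determines how often it is evaluated. The objective has level $l(0)=0$.

*Safeguarded iteration.* If $\min_j\hat w_j<3u$, every index has level $0$.

*Regular iteration.* Otherwise let $I=\{j\ge1:\hat w_j\le6u\}$, and let $\pi$ be the probability distribution on $I$ proportional to $\hat w_j^{-\beta}$. For $0\le l<H$, form $S_l$ by $b_l$ independent draws from $\pi$, where

$$\alpha_l=\frac{u}{32H\beta\exp(2\kappa\beta)\,e_{l+1}},\qquad
b_l=\Big\lceil\alpha_l^{-1}\ln\big(HN(3/s)^ns^{-5}\big)\Big\rceil. \tag{6}$$

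If $I$ is empty, so are the samples. The level of $j\ge1$ is the least $l$ with $j\in S_l$, or $H$ if there is none.

Small samples are thus evaluated often and large samples rarely. The other constraints enter only through the multi-local models.

**Algorithm 4.1** (Finite procedure)

Set $y^0=x$, and $P_j=P(\cdot,t_j)$ for the indices of level $H$. For $i=0,\dots,J-1$:

1. For each $j$ with $l(j)<H$ such that $2^{l(j)}J_0$ divides $i$, let $P_j$ be the Taylor polynomial of degree $p$ of $g_j$ at $y^i$.
2. Put $A^i=\{0\}\cup\{j\ge1:P_j(y^i)\ge-9u\}$ and solve
$$\psi^i=\min\Big\{\Big\|\sum_{j\in A^i}\lambda_j\nabla P_j(y^i)\Big\|+\sum_{j\in A^i}\lambda_je_{l(j)}\ :\ \lambda\ge0,\ \sum_{j\in A^i}\lambda_j=1\Big\}. \tag{7}$$
3. If $\psi^i\le6u$, return $y^i$ and a minimizer $\lambda$ with at most $n+2$ nonzero entries.
4. Otherwise choose $d^i$ with $\|d^i\|\le1$ and
$$\nabla P_j(y^i)^Td^i\le e_{l(j)}-6u\qquad(j\in A^i), \tag{8}$$
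and set $y^{i+1}=y^i+sd^i$.

The minimizer in Step 3 exists by Carathéodory's theorem in $\mathbb R^{n+1}$. Its entry $\lambda_j$, $j\ge1$, is the multiplier of $t_j$. The direction in Step 4 exists because the minimax theorem gives

$$\min_{\|d\|\le1}\max_{j\in A^i}\big(\nabla P_j(y^i)^Td-e_{l(j)}\big)=-\psi^i .$$

### 4.2. Preliminary results

**Lemma 4.1** *Let Assumption 2.1 hold and $x\in X_0$. For any assignment of levels with $l(0)=0$, the points generated by Algorithm 4.1 satisfy*

$$f(y^i)\le f(x)-3usi, \tag{9}$$

$$w_j(y^i)\ge\min\{w_j(x)+5usi,\ 7u\}-2e_{l(j)}si\qquad(1\le j\le N). \tag{10}$$

*If the algorithm returns $(y^i,\lambda)$, then $\theta_o(y^i,\lambda)\le\varepsilon^2$, and $w_j(y^i)\le\varepsilon$ for every $j\ge1$ with $\lambda_j>0$.*

*Proof* All points lie within distance $r$ of $x$. A model of level $l<H$ was last computed within distance $\rho_l$ of $y^i$. Taylor's theorem for these models, and Lemma 3.1 for level $H$, give

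$$|P_j(y^i)-g_j(y^i)|\le u/4,\qquad \|\nabla P_j(y^i)-\nabla g_j(y^i)\|\le e_{l(j)}. \tag{11}$$

Suppose that a step is taken. For $j\in A^i$, (8), (11) and $Ls\le u$ yield

$$g_j(y^{i+1})-g_j(y^i)\le s(2e_{l(j)}-6u)+\tfrac12Ls^2\le s(2e_{l(j)}-5u).$$

For $j=0$ this proves (9), because $e_0\le u$. For $j\ge1$ it carries (10) from $i$ to $i+1$. If $j\notin A^i$, then $w_j(y^i)>8u$, so $w_j(y^{i+1})>7u$ and (10) holds at $i+1$ again. Since (10) is true at $i=0$, it follows by induction.

On return, (11) gives $\|\sum_j\lambda_j\nabla g_j(y^i)\|\le\psi^i\le\varepsilon$. It also gives $w_j(y^i)\le9u+u/4\le\varepsilon$ for $j\in A^i\setminus\{0\}$. ∎

**Lemma 4.2** *Algorithm 4.1 uses $O(n\ell^4\varepsilon^{-\tau/2}/r)$ evaluations in a regular iteration and at most $(N+1)J$ in a safeguarded one.*

*Proof* An index of level $l<H$ is evaluated at most $r/\rho_l\le J$ times. This proves the second claim. For the first, (5) and (6) give

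$$b_l+1=O(n\ell^3\varepsilon^{-\tau/2}e_{l+1}/u).$$

Moreover,

$$\frac{e_{l+1}}u\,\frac r{\rho_l}=\frac{2^p\Lambda\rho_l^{p-1}r}u\le\frac{2^pe_H}u\le\frac{2^p}r .$$

Summing over the $H=O(\ell)$ levels completes the proof. ∎

## 5. Globalization and convergence

### 5.1. Feasibility and complementarity

The safeguard makes the output correct for every outcome of the draws.

**Lemma 5.1** *Let Assumption 2.1 hold and $G(x^0)\le-\varepsilon$. Algorithm 2.1 stops after at most $1+\Delta/(3ur)$ iterations. All its inner and outer iterates lie in $X_0$ and satisfy $\min_jw_j\ge2u$ and $G\le-\varepsilon/10$. Its output satisfies $\theta\le\varepsilon$ and $\theta_o\le\varepsilon^2$.*

*Proof* Initially all slacks are at least $10u$. Suppose that $x^k\in X_0$ and that its slacks are at least $2u$.

In a regular iteration, $w_j(x^k)\ge3u-u/4$, so (10) and (5) give $w_j(y^i)\ge3u-u/4-u/2\ge2u$. In a safeguarded iteration, $e_{l(j)}\le u$, so (10) gives $w_j(y^i)\ge\min\{w_j(x^k),6u\}\ge2u$. In both cases $G(y^i)\le-u$ by (2), and $y^i\in X_0$ by (9). This completes the induction.

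Each iteration that does not stop lowers $f$ by at least $3usJ=3ur$, which bounds the number of iterations. The bounds on the output follow from its feasibility and Lemma 4.1. ∎

The next lemma shows that the safeguard is rarely used. One constraint may lose slack of order $\kappa u$ in an iteration, whereas most of the barrier weight is only guaranteed to gain $ur$. The sample $S_l$ limits the weight of the constraints that lose more than about $e_lr$, and the sizes (6) make the gains prevail.

**Lemma 5.2** *Under the hypotheses of Lemma 5.1, suppose that $\Phi(x^k)\le1$. Then iteration $k$ is regular. Conditionally on the past, with probability at least $1-s^5/N$, it either stops or produces $x^{k+1}$ with $\Phi(x^{k+1})\le1$.*

The proof is in the Appendix.

### 5.2. Optimality

**Theorem 5.3** *Let Assumption 2.1 hold, with $\tau>0$, $\varepsilon\le\bar\varepsilon$ and $G(x^0)\le-\varepsilon$.*

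(i) *For every outcome of the draws, Algorithm 2.1 returns a strictly feasible $\varepsilon$-Fritz John point and its multiplier after $O(\varepsilon^{-1-1/(p+1)})$ multi-local calls.*

(ii) *These calls use $O(\varepsilon^{-\omega})$ evaluations. The number of all other evaluations is $O(n\varepsilon^{-1-2/(p+1)-\tau})$, both in expectation and with probability $1-O(\varepsilon^3)$.*

*For $\tau=0$ the same bounds on the numbers of calls and evaluations hold up to a power of $\ln(1/\varepsilon)$.*

*Proof* By Lemma 5.1 there are at most $\bar k=1+\Delta/(3ur)$ iterations, and (4) gives (i). Each multi-local call uses $O(r^{-(p+1)m/q})$ evaluations. For $\tau>0$ this is $O(\varepsilon^{-m/q})$, which proves the first claim of (ii).

By Lemma 4.2, the regular iterations use $O(n\ell^4\varepsilon^{-1-\tau/2}r^{-2})$ other evaluations in total. By (4), this is within the stated bound.

By (3), $\Phi(x^0)\le N(4/10)^\beta\le1$. Lemma 5.2 therefore shows that a safeguarded iteration occurs with probability at most $\bar ks^5/N$. This is $O(s^3/N)$ because $r\ge s$. All safeguarded iterations together use at most $\bar k(N+1)J=O(Ns^{-2})$ evaluations in Algorithm 4.1. Their expected contribution is thus $O(s)$.

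For $\tau=0$, use the second estimate in (4). ∎

To obtain an infinite sequence, suppose that $G(x^0)<0$ and choose $0<\varepsilon_0\le\min\{\bar\varepsilon,-G(x^0)\}$. Run Algorithm 2.1 in stages $\nu=0,1,\dots$ with tolerances $\varepsilon_\nu=10^{-\nu}\varepsilon_0$, starting each later stage at the preceding output. This is allowed by Lemma 5.1. Assumption 2.1 persists with the same constants because the level sets shrink.

Let $(\bar x^\nu,\lambda^\nu)$ be the output of stage $\nu$, with measures $\theta^\nu$ and $\theta_o^\nu$. The following theorem takes the place of (1).

**Theorem 5.4** *Let Assumption 2.1 hold and $G(x^0)<0$.*

(i) *For every outcome of the draws, $\theta^\nu\le\varepsilon_\nu$ and $\theta_o^\nu\le\varepsilon_\nu^2$. In particular,*
$$\lim_{\nu\to\infty}\theta^\nu=0,\qquad\lim_{\nu\to\infty}\theta_o^\nu=0 .$$
*Every limit point of $\{\bar x^\nu\}$ is a Fritz John point of (P), and a KKT point if it satisfies MFCQ.*

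(ii) *If $X_0$ is bounded and all limit points satisfy MFCQ, then $\liminf\lambda_0^\nu>0$. For large $\nu$, the KKT multipliers $\lambda^\nu/\lambda_0^\nu$ are bounded and give $\theta=O(\varepsilon_\nu)$ and $\theta_o=O(\varepsilon_\nu^2)$.*

(iii) *Let $q<m(p+1)$ and $0<\tau\le m/q-1/(p+1)$, and let $E_\nu$ count all evaluations up to the end of stage $\nu$. With probability one,*
$$\theta^\nu+\sqrt{\theta_o^\nu}=O\big(E_\nu^{-1/\omega}\big).$$

*The constants in (ii) and (iii) may depend on the problem and on the outcome.*

*Proof* The bounds in (i) come from Lemma 5.1. Each multiplier involves at most $n+2$ points of the compact set $T$. Hence every convergent subsequence of $\{\bar x^\nu\}$ has a further subsequence along which these points and their weights converge. The limit satisfies $\theta=\theta_o=0$ by continuity. Under MFCQ the limit of $\lambda_0^\nu$ is positive. This proves (i).

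If $X_0$ is bounded, the same argument applied to a subsequence with $\lambda_0^\nu\to0$ would contradict MFCQ. Dividing the multipliers by $\lambda_0^\nu$ now gives (ii).

Stage $\nu$ uses the safeguard with probability $O(\varepsilon_\nu^3)$. By the Borel–Cantelli lemma, almost surely only finitely many stages do so. Under the hypotheses of (iii), each of the other stages costs $O(n\varepsilon_\nu^{-\omega})$ evaluations. Summing the geometric series gives $E_\nu=O(\varepsilon_\nu^{-\omega})$, and (iii) follows. ∎

Under an extended MFCQ, the same method finds a strictly feasible starting point.

**Corollary 5.5** *Let $x^0$ be arbitrary and $\zeta^0>G(x^0)$. Suppose that $X'=\{x:G(x)\le\zeta^0\}$ is bounded and that Assumption 2.1(i),(ii) holds with $X'$ in place of $X_0$. Suppose also that, at each $x\in X'$ with $G(x)\ge0$, some $d$ satisfies $\nabla_xg(x,t)^Td<0$ for all global maximizers $t$ of $g(x,\cdot)$. Then the staged method, applied from $(x^0,\zeta^0)$ to*

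$$\min\zeta\quad\text{subject to}\quad g(x,t)-\zeta\le0\ \text{ for all }t\in T,$$

*returns a point with $G(x)<\zeta<0$ after finitely many stages.*

*Proof* The auxiliary problem has a compact level set and satisfies Assumption 2.1 with $L+1$ in place of $L$. By Theorem 5.4(i), its outputs have a Fritz John limit point $(x,\zeta)$. The $\zeta$-component of the gradient equation gives $\sum_t\lambda_t=\lambda_0=1/2$. Thus $\zeta=G(x)$, the multiplier is supported on global maximizers, and $\sum_t\lambda_t\nabla_xg(x,t)=0$. The hypothesis forces $\zeta<0$, so some output has $\zeta<0$. ∎

## 6. A matching lower bound

We allow competing methods more information than Algorithm 2.1 uses. A *point query* at $(x,t)$ returns the germs of $f$ at $x$ and of $g$ at $(x,t)$, hence all their derivatives. A *full query* at $x$ returns this information for all $t\in T$ at once. A full query contains the result of any multi-local procedure at $x$.

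**Theorem 6.1** *Fix $L\ge1$, $\Delta>0$ and $m,p,q\ge1$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $n\ge4$. Suppose that a randomized method makes at most $Q_1$ full queries and $Q_2$ point queries. Suppose that it returns an $\varepsilon$-Fritz John point with probability at least $2/3$ on every problem satisfying Assumption 2.1 with $x^0=0$ and $G(0)\le-\varepsilon$. Then*

$$Q_1+\varepsilon^{m/q}Q_2\ge c\,\varepsilon^{-1-1/(p+1)}.$$

*This remains true if the problems are required to be infinitely differentiable, to have compact $X_0$ and to satisfy MFCQ at all feasible points. If $q=p+1$, one may also require all mixed derivatives of $g$ of total orders $1,\dots,p+1$ to be bounded by $L$.*

The proof is in the Appendix. The method may query infeasible points and need not return a multiplier.

**Corollary 6.2** *Fix $n\ge4$. On the class of Theorem 6.1, the least worst-case expected number of evaluations needed to find an $\varepsilon$-Fritz John point is $\Theta(\varepsilon^{-\omega})$ if $q<m(p+1)$. If $q=m(p+1)$, it has this order up to a power of $\ln(1/\varepsilon)$.*

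*Proof* For the upper bound, take $\tau=m/q-1/(p+1)$ in Theorem 5.3. For the lower bound, stop a given method after three times its worst-case expected cost. By Markov's inequality, Theorem 6.1 applies with $Q_1=0$. ∎

If $n\ge4$ is fixed and $0<\tau<m/q-1/(p+1)$, Algorithm 2.1 makes, with probability $1-O(\varepsilon^3)$, only $o(\varepsilon^{-\omega})$ evaluations outside its multi-local calls. By Theorem 6.1, its number of multi-local calls has the least possible order among methods with this property.

## 7. Conclusions

Under Assumption 2.1 and from a strictly feasible point, the conclusion (1) can be obtained for the SIP problem itself, with a full limit and a rate. No reduction hypothesis is needed, and MFCQ enters only in passing from Fritz John to KKT points. For fixed $n\ge4$ and $q\le p+1$, the worst-case exponent is determined for every $m$.

The results have the following limits.

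- They concern Algorithm 2.1, not the unchanged algorithm of [18], and they require the constant $L$.
- They count evaluations. The arithmetic work includes $O(\varepsilon^{-2})$ convex problems (7), each with $O(\varepsilon^{-m})$ variables. We report no numerical experiments.
- Optimality is not proved for $n\le3$ or for $q>m(p+1)$.
- The diameters and MFCQ constants of the hard problems depend on $\varepsilon$, so a single fixed problem may admit a faster rate.

## Appendix

### Proof of Lemma 3.1

Split $T$ into $M^m$ equal cubes, where $M=\lceil r^{-(p+1)/q}\rceil$. In each cube place a scaled copy of a fixed tensor grid of $q^m$ nodes. For $t\in T$, choose a cube containing $t$, with nodes $t^{(i)}$ and Lagrange weights $a_i(t)$. These weights reproduce polynomials of degree at most $q-1$ and satisfy $\sum_i|a_i(t)|\le C_1$, where $C_1$ depends only on $m$ and $q$.

Let $\|y-x\|\le r$. Comparing $g(y,\cdot)$ with its Taylor polynomial of degree $q-1$ at $t$ gives

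$$\Big|g(y,t)-\sum_ia_i(t)g(y,t^{(i)})\Big|\le C_1L(\sqrt m/M)^q\le C_1Lm^{q/2}r^{p+1}.$$

Let $R_t$ be the Taylor polynomial of degree $p$ of $g(\cdot,t)$ at $x$. On the ball, its value error is at most $Lr^{p+1}$ and its gradient error is at most $Lr^p$. Define

$$P(\cdot,t)=\sum_ia_i(t)R_{t^{(i)}} .$$

Both $|P(y,t)-g(y,t)|$ and $|P(y,t)-R_t(y)|$ are then at most $C_2Lr^{p+1}$, where $C_2=1+C_1(1+m^{q/2})$.

Kellogg's inequality [14] states that a real polynomial $W$ of degree at most $p$ satisfies $\max\|\nabla W\|\le(p^2/r)\max|W|$ on a Euclidean ball of radius $r$, in any dimension. Applying it to $P(\cdot,t)-R_t$ proves the lemma with $\Lambda=(1+p^2C_2)L$. ∎

### Proof of Lemma 5.2

Write $x=x^k$. Since $\Phi(x)\le1$, all $w_j(x)\ge4u$. Hence all $\hat w_j\ge3u$, and the iteration is regular. If it does not stop, write $x^+=y^J$.

*Indices outside $I$.* For these, $w_j(x)>6u-u/4$. By (10) and (5), $w_j(x^+)\ge5u$. By (3), their total contribution to $\Phi(x^+)$ is at most $s/16\le r/16$. This settles the case $I=\emptyset$, so assume that $I\ne\emptyset$.

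*An event that does not depend on the path.* Choose an $sr$-net $Y$ of the closed ball of radius $r$ about $x$, contained in that ball, with $|Y|\le(3/s)^n$. For $y\in Y$ and $0\le l<H$, let

$$V_l(y)=\{j\in I: w_j(x)-w_j(y)>2e_lr-4ur\}.$$

These sets are fixed before the draws. If $\pi(V_l(y))>\alpha_l$, then $S_l$ misses $V_l(y)$ with probability at most $\exp(-\alpha_lb_l)$. By (6) and a union bound, with probability at least $1-s^5/N$,

$$S_l\cap V_l(y)=\emptyset\ \Longrightarrow\ \pi(V_l(y))\le\alpha_l\qquad\text{for all }l<H,\ y\in Y. \tag{12}$$

Assume that (12) holds and that the iteration does not stop.

*Losses of slack.* For $j\in I$, we have $w_j(x)+5ur\le6u+u/4+5u/8<7u$. Thus (10) gives

$$w_j(x)-w_j(x^+)\le2e_{l(j)}r-5ur. \tag{13}$$

Choose $y\in Y$ within distance $sr$ of $x^+$. Then $|w_j(y)-w_j(x^+)|\le ur$ for all $j$. Write $V_l=V_l(y)$ and put $V_H=\emptyset$, so that $V_0\supseteq\dots\supseteq V_H$.

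Each $j\in S_l$ has $l(j)\le l$, so (13) shows that $j\notin V_l$. By (12), $\pi(V_l)\le\alpha_l$ for all $l<H$.

Let $\gamma_j=(w_j(x)/w_j(x^+))^\beta$. If $j\in I\setminus V_0$, then

$$w_j(x^+)\ge w_j(x)+3ur-2e_0r\ge w_j(x)+ur\ge(1+r/7)w_j(x),$$

and therefore $\gamma_j\le1-r/8$.

If $j\in V_l\setminus V_{l+1}$, then $w_j(x)-w_j(x^+)\le2e_{l+1}r$. For $l<H-1$ this follows from the definition of $V_{l+1}$, and for $l=H-1$ from (13). Now $w_j(x^+)\ge2u$ and $e_{l+1}r\le\kappa u$. Using $\exp(z)\le1+z\exp(z)$ for $z\ge0$, and then $e_{l+1}\ge u$, we obtain

$$\gamma_j\le\exp\Big(\frac{\beta e_{l+1}r}u\Big)\le1+\beta\exp(\kappa\beta)\frac{e_{l+1}r}u\le1-\frac r8+2\beta\exp(\kappa\beta)\frac{e_{l+1}r}u .$$

*Summation.* Let $\pi^*$ be the distribution on $I$ proportional to $w_j(x)^{-\beta}$. Both $w_j(x)/\hat w_j$ and its reciprocal are at most $1+\kappa/3$, so $\pi^*_j\le\exp(\kappa\beta)\pi_j$. By (6),

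$$\sum_{j\in I}\pi_j^*\gamma_j\le1-\frac r8+\sum_{l=0}^{H-1}2\beta\exp(2\kappa\beta)\,\alpha_l\frac{e_{l+1}r}u=1-\frac r{16}.$$

Adding the indices outside $I$ gives $\Phi(x^+)\le(1-r/16)\Phi(x)+r/16\le1$. ∎

### Proof of Theorem 6.1

The feasible set will be a tube around a random walk. In each small region of $x$-space, the tube is visible only from a few randomly placed subcubes of $T$. Constants in this proof do not depend on $\varepsilon$ or $n$.

*Step 1: construction.* Fix the following infinitely differentiable functions:

- a nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a nondecreasing $h$, equal to $0$ on $(-\infty,1/4]$, to the identity on $[1/2,2]$ and to $3$ on $[4,\infty)$;
- $\eta:\mathbb R^4\to[0,1]$, equal to $1$ on $[-1/2,1/2]^4$, with compact support in $(-1,1)^4$.

Let $C_0=2+\sqrt3\max\chi'$ and $a=4C_0+5$. With $C_1$ to be fixed in Step 2, put

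$$R=(C_1\varepsilon)^{1/(p+1)},\qquad M=\lfloor(C_1\varepsilon)^{-1/q}\rfloor .$$

Let $K$ be the largest even integer with $a\varepsilon R(K+1)\le\Delta$. For small $\varepsilon$ we have $R\le1$, $M^m=\Theta(\varepsilon^{-m/q})$ and $K=\Theta(\varepsilon^{-1-1/(p+1)})$.

Let $Z_0=0,Z_1,\dots,Z_K$ be a walk in $\mathbb R^{n-1}$ with independent increments uniform on $\{-1,1\}^3\times\{0\}^{n-4}$. Write $x=R\xi$, with $\xi=(\sigma,z)\in\mathbb R\times\mathbb R^{n-1}$, and define

$$\Gamma(\sigma)=\sum_{k=1}^K\chi(\sigma-k+1)(Z_k-Z_{k-1}),\qquad v=\|z-\Gamma(\sigma)\|^2,$$

$$\Pi(\xi)=\xi+\big(1-\chi(v-2)\big)\big[(\sigma+v,\Gamma(\sigma+v))-\xi\big].$$

The map $\Pi$ depends only on $\sigma+v$ where $v\le2$, and it is the identity where $v\ge3$. Also $\|\Pi(\xi)-\xi\|\le D$ for an absolute constant $D$. A bar over a vector will denote its first four coordinates.

Split $T$ into $M^m$ equal subcubes. To each *cell* $\mathbf c\in\mathbb Z^4$ assign a uniformly distributed subcube $T_{\mathbf c}$, called its *label*. The labels are independent of each other and of the walk. Let $\phi_{\mathbf c}:T\to[0,1]$ be a scaled copy of a fixed smooth bump, equal to $1$ at the centre of $T_{\mathbf c}$ and compactly supported in its interior. Set

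$$B(\xi,t)=1-\prod_{\mathbf c\in\mathbb Z^4}\Big(1-\eta\big(\overline{\Pi(\xi)}-\mathbf c\big)\phi_{\mathbf c}(t)\Big),$$

$$g(x,t)=a\varepsilon\big(h(v)B(\xi,t)-1\big),\qquad
f(x)=-a\varepsilon R\int_0^\sigma\big(1-2\chi(\sigma'-K)\big)\,d\sigma' .$$

*Step 2: admissibility.* Near any point, at most $16$ factors of the product differ from $1$. We have $0\le B\le1$ and $\max_tB(\xi,t)=1$, so

$$G(x)=a\varepsilon(h(v)-1).$$

Hence $G(0)\le-\varepsilon$, and the feasible set is $\{v\le1\}$. Moreover $f\ge f(0)-\Delta$, and $f\to\infty$ as $|\sigma|\to\infty$, so $X_0$ is compact.

The derivatives of $\Gamma$ of each fixed positive order are bounded independently of the walk. The same is true of $v$ on $\{v\le4\}$, and hence of $h(v)$ and $\Pi$ everywhere. A derivative of $g$ of order $i$ in $x$ and $j$ in $t$ is therefore bounded by $C_{ij}\varepsilon R^{-i}M^j$. A derivative of $f$ of order $i\ge1$ is bounded by a constant times $\varepsilon R^{1-i}$.

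Since $\varepsilon R^{-p-1}=1/C_1$ and $\varepsilon M^q\le1/C_1$, a sufficiently large $C_1$ gives Assumption 2.1. If $q=p+1$, then $M\le1/R$, and the same choice can be made to bound the mixed derivatives.

*Step 3: location of the approximate Fritz John points.* Suppose that $G(x)\le\varepsilon$. Then $h(v)<2$, so $v<2$. Define

$$d=(1,0)\ \text{ if }v<\tfrac14,\qquad
d=\Big(1,\ \Gamma'(\sigma)-\frac{z-\Gamma(\sigma)}{2v}\Big)\ \text{ if }v\ge\tfrac14 .$$

Then $\|d\|\le C_0$. In the first case $g$ is locally constant. In the second, the $\xi$-derivative along $d$ is $-1$ for $v$ and $0$ for $\sigma+v$, and hence $0$ for $B$. In both cases,

$$\nabla_xg(x,t)^Td=-\frac{a\varepsilon}Rh'(v)B(\xi,t)\le0 .$$

If $h(v)B\le1/2$, then $|g(x,t)|\ge a\varepsilon/2$. If $h(v)B>1/2$, then $1/2<v<2$ and $B>1/4$, so $\nabla_xg(x,t)^Td\le-a\varepsilon/4$. The latter case includes all active indices, which proves MFCQ. Together the two cases give

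$$\nabla_xg(x,t)^Td-|g(x,t)|\le-a\varepsilon/4\qquad(t\in T).$$

If $\sigma\le K$, we also have $\nabla f(x)^Td=-a\varepsilon$. Averaging with any normalized multiplier then yields

$$C_0\sqrt{\theta_o}+\theta\ge a\varepsilon/4>(C_0+1)\varepsilon .$$

Consequently every $\varepsilon$-Fritz John point satisfies

$$\sigma>K,\qquad\|z-Z_K\|<\sqrt2. \tag{14}$$

*Step 4: few labels are found.* Fix the random bits of the method so that it succeeds with probability at least $2/3$ on the random problem above.

A query at $x=R\xi$ *probes* the cells with $\|\bar\xi-\mathbf c\|_\infty\le D+1$. There are at most $D_1=(2D+3)^4$ of them. A full query *opens* every cell it probes. A point query at $(x,t)$ opens a probed cell if $t$ is interior to its label. A cell not opened by a query contributes the factor $1$ near the queried points, whatever the walk.

Let $\mathcal O$ be the set of cells opened during the run. We claim that

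$$\mathbb E|\mathcal O|\le D_1Q_1+4D_1Q_2M^{-m}. \tag{15}$$

Condition on the walk, and after each query reveal which cells it opens and their labels. This information determines the answer to the query. Given this history, the label of an unopened cell is uniform on the subcubes not yet excluded, and each point query excludes at most one subcube per probed cell.

Thus a point query opens a so far unopened cell that has been probed fewer than $M^m/2$ times with probability at most $2M^{-m}$. Such openings number at most $2D_1Q_2M^{-m}$ in expectation. At most $2D_1Q_2M^{-m}$ cells are probed by $M^m/2$ or more point queries. Full queries open at most $D_1Q_1$ cells. This proves (15).

*Step 5: coupling.* Choose $i$ uniformly from $\{0,\dots,K/2-1\}$, independently of the walk and the labels. Let $\tilde Z$ agree with $Z$ up to time $i$ and have fresh increments afterwards. With the same labels, it defines $\tilde\Gamma$, $\tilde v$ and a second problem with the same objective. Given $i$, the two problems are exchangeable, and each has the original distribution. The method therefore succeeds on both with probability at least $1/3$.

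A sum of $j\ge1$ increments takes any prescribed value with probability at most $j^{-3/2}$. Hence, given $Z$, the labels and $i$, the point $\tilde Z_k$ lies in a prescribed ball of bounded radius with probability at most

$$C\big(1+\max\{k-i,0\}\big)^{-3/2}. \tag{16}$$

Suppose first that the two runs receive the same answers throughout. Then they return the same point. By (14), success on both requires $\|Z_K-\tilde Z_K\|<2\sqrt2$, which has probability $O(K^{-3/2})$ by (16).

Otherwise consider the first query with different answers. It is made in both runs and has three properties.

- It opens a cell. Otherwise both constraint functions are locally equal to $-a\varepsilon$.
- It has $\min\{v,\tilde v\}\le4$. Otherwise, locally, $h=3$ and $\Pi$ is the identity for both problems.
- It has $\sigma\ge i-3$. Indeed, the value of $g$ at $(\sigma,z)$ involves $\Gamma$ only on $(-\infty,\sigma+3]$, and $\Gamma=\tilde\Gamma$ on $(-\infty,i]$.

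By exchangeability, the probability that such a query exists is at most twice the probability that it exists and has $\tilde v\le4$. In that event some $\mathbf c=(c_0,c')\in\mathcal O$, with $c'\in\mathbb Z^3$ padded by zeros, satisfies

$$c_0\ge i-D_2,\qquad\|c'-\tilde\Gamma(c_0)\|\le D_2, \tag{17}$$

where $D_2$ is an absolute constant and $\mathcal O$ refers to the first problem.

Condition on $Z$ and the labels. This fixes $\mathcal O$ and does not affect $i$ or the fresh increments. For a fixed cell, let $k$ be the point of $\{0,\dots,K\}$ nearest to $c_0$. Then $\tilde\Gamma(c_0)=\tilde Z_k$, and $c_0\ge i-D_2$ implies $k\ge i-D_2$. By (16), the probability of (17) is at most

$$\frac2K\sum_{0\le i\le k+D_2}C\big(1+\max\{k-i,0\}\big)^{-3/2}\le\frac{C'}K .$$

A union bound over $\mathcal O$, followed by (15), now gives

$$\frac13\le O(K^{-3/2})+\frac{C''}K\big(Q_1+Q_2M^{-m}\big).$$

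For small $\varepsilon$, it follows that $Q_1+Q_2M^{-m}\ge K/(6C'')$. The orders of $K$ and $M^m$ found in Step 1 complete the proof. ∎
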